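# Are coercive formulations of the Helmholtz equation accurate on nonsmooth domains?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moiola–Spence (MS) formulation of the Helmholtz interior impedance problem is coercive on every Lipschitz domain that is star-shaped with respect to a ball, but its known convergence rates assume a smooth solution. We discretise it with $C^1$ splines of degree $p\ge2$ on uniform grids of width $h$, and compare it with the least-squares formulation with mesh-independent weights. On every such domain in dimension $d\ge2$, for all $k\ge1$ and all $L^2$ data, the MS formulation with parameter $A=1/3$ has $H^1_k$ error at most $C(hk^2)^{(p-1)/(2p-1)}$ times the norm of the data. The reason is that its adjoint problem is $H^2$-regular on all these domains. For fixed $k$, on star-shaped polygons with largest angle $\pi/\lambda>\pi$, and for sufficiently regular data that excite the leading singularity, the $H^1$ error has exact order $\delta^{\lambda}$ for the MS formulation and $\delta^{2\lambda-1}$ for least squares, where $\delta=h^{(2p-2)/(2p-1)}$. We also construct star-shaped planar Lipschitz domains on which least squares converges arbitrarily slowly for a smooth source.

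## 1. Introduction: the goals of this paper

Diwan, Moiola and Spence [7] compared two coercive formulations of the Helmholtz equation: least squares (LS) and the MS formulation of [15]. Both are posed in a space $V\subset H^1(\Omega)$ and discretised with $C^1$ elements. The error bounds of [7] say little about nonsmooth domains, for three reasons.

1. They assume that $u\in H^4(\Omega)$. Coercivity also holds on, for example, an L-shaped domain, where the solution is generally not in $H^2(\Omega)$.
2. They come from Céa's lemma in the norm of $V$, which contains $\|\Delta v\|_{L^2(\Omega)}$. Cutting off a corner singularity at distance $h$ makes this term blow up as $h\to0$.
3. They cannot distinguish LS from the MS formulation with $A=k^2$, whose continuity and coercivity constants are of the same size.

We therefore ask two questions.

**Q1.** Do the Galerkin solutions converge with a rate in $H^1(\Omega)$ on every Lipschitz domain that is star-shaped with respect to a ball?

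**Q2.** What is the exact rate at a re-entrant corner, and is it the same for the two formulations?

For splines on uniform grids, the answer to Q1 is yes for the MS formulation, with a $k$-explicit bound (§3), and no for LS (§5). Q2 is answered in §4 for fixed $k$: the two formulations have the same rate in $V$, but the MS formulation is strictly faster in $H^1(\Omega)$. Earlier work, and the ideas borrowed from it, are discussed in §6.2.

## 2. Definitions and existing theory

### 2.1 The interior impedance problem

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$ and diameter $L$. It is star-shaped with respect to the ball $B_\rho(0)$; equivalently, $x\cdot n\ge\rho$ almost everywhere on $\Gamma$. We take $k\ge1$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with a subscript $\Gamma$ for $L^2(\Gamma)$. Set
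$$\mathcal Lv:=\Delta v+k^2v,\qquad \mathcal Bv:=\partial_nv-\mathrm ikv,\qquad (u,v)_{H^1_k}:=(\nabla u,\nabla v)+k^2(u,v).$$

**Definition 2.1 (Interior impedance problem (IIP)).** Given $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, find $u\in H^1(\Omega)$ with $\mathcal Lu=-f$ in $\Omega$ and $\mathcal Bu=g$ on $\Gamma$.

Let
$$V:=\{v\in H^1(\Omega):\ \Delta v\in L^2(\Omega),\ v|_\Gamma\in H^1(\Gamma),\ \partial_nv\in L^2(\Gamma)\},$$
with its graph norm $\|\cdot\|_V$. On $\Gamma$, $\nabla v$ means $\nabla_\Gamma v+n\,\partial_nv$. The standard sesquilinear form is $a_{ST}(v,\zeta):=(\nabla v,\nabla\zeta)-k^2(v,\zeta)-\mathrm ik(v,\zeta)_\Gamma$, and Green's identity gives
$$a_{ST}(v,\zeta)=-(\mathcal Lv,\zeta)+(\mathcal Bv,\zeta)_\Gamma\qquad\text{for }v\in V,\ \zeta\in H^1(\Omega).\tag{2.1}$$

**Lemma 2.2 (Solvability and regularity).**

(i) For each bounded linear functional $\ell$ on $H^1(\Omega)$ there is a unique $\zeta\in H^1(\Omega)$ with $a_{ST}(\cdot,\zeta)=\ell$. The map $(\mathcal L,\mathcal B):V\to L^2(\Omega)\times L^2(\Gamma)$ is an isomorphism.

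(ii) $\Delta$ maps $V\cap H^1_0(\Omega)$ onto $L^2(\Omega)$.

(iii) $H^2(\Omega)\subset V\subset H^{3/2}(\Omega)$, with continuous inclusions.

*References for the proof.* Part (i) is the well-posedness of the IIP together with [15, Proposition 3.2]. Part (ii) follows from Nečas' regularity theorem [13, Theorem 4.24]. For (iii) see [5, Lemme 2]. ∎

### 2.2 The two coercive formulations

With $\gamma=\rho/L$, fix $\beta\ge\frac L2(1+\frac4\gamma+\frac\gamma2)$. Let $1/3\le A\le k^2$; the endpoints are the two values studied in [7]. Put
$$\varepsilon:=A/k^2,\qquad \mu:=\tfrac{d-1}2-\mathrm ik\beta,\qquad \mathcal Mv:=x\cdot\nabla v+\mu v.$$

**Definition 2.3 (MS formulation).** Find $u\in V$ such that $b(u,v)=G(v)$ for all $v\in V$, where
$$\begin{aligned}b(u,v):={}&(u,v)_{H^1_k}+(\mathcal Mu+\varepsilon\mathcal Lu,\mathcal Lv)\\&-\int_\Gamma\Big(\mathrm iku\,\overline{\mathcal Mv}+(x\cdot\nabla_\Gamma u+\mu u)\overline{\partial_nv}+(x\cdot n)\big(k^2u\bar v-\nabla_\Gamma u\cdot\overline{\nabla_\Gamma v}\big)\Big)\mathrm ds\end{aligned}\tag{2.2}$$
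and $G(v):=(f,\mathcal Mv-\varepsilon\mathcal Lv)+(g,\mathcal Mv)_\Gamma$.

In §2 and §3, the constants in $\lesssim$ depend only on $\Omega$, $\beta$ and the polynomial degree $p$. We write $a\sim b$ if $a\lesssim b\lesssim a$. The natural norm for $b$ is
$$\|v\|_A^2:=\varepsilon\|\mathcal Lv\|^2+\|v\|_{H^1_k}^2+\|\nabla v\|_\Gamma^2+k^2\|v\|_\Gamma^2 .$$

**Lemma 2.4 (Properties of the MS formulation).** For $u,v\in V$,
$$b(u,v)=-(\mathcal Lu,\mathcal Mv-\varepsilon\mathcal Lv)+(\mathcal Bu,\mathcal Mv)_\Gamma,\tag{2.3}$$
$$\operatorname{Re}b(v,v)\gtrsim\|v\|_A^2,\tag{2.4}$$
$$|b(u,v)|\lesssim\|u\|_A\big(\varepsilon^{-1/2}\|v\|_{H^1_k}+\|v\|_A\big),\qquad |G(v)|\lesssim(\|f\|+\|g\|_\Gamma)\|v\|_A.\tag{2.5}$$

*Proof.* Equation (2.3) is the integrated Morawetz identity from which $b$ is derived [7, §2.2]. For $A=1/3$, (2.4) is [15, Theorem 3.4], and increasing $A$ adds $(A-\frac13)k^{-2}\|\mathcal Lv\|^2$ to $b(v,v)$. The bounds (2.5) follow from (2.3) and the Cauchy–Schwarz inequality. ∎

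**Definition 2.5 (LS formulation).** Let $a_{LS}(u,v):=(\mathcal Lu,\mathcal Lv)+(\mathcal Bu,\mathcal Bv)_\Gamma$, with associated norm $\|\cdot\|_{LS}$. The LS approximation from a subspace $V_N\subset V$ is the $a_{LS}$-orthogonal projection of $u$, that is, the minimiser of $\|\mathcal Lv_N+f\|^2+\|\mathcal Bv_N-g\|_\Gamma^2$.

For fixed $k$, the norms $\|\cdot\|_V$, $\|\cdot\|_A$ and $\|\cdot\|_{LS}$ are equivalent.

### 2.3 The discrete space

Fix $p\ge2$ and a uniform Cartesian grid of width $h\le1$, which need not fit $\Gamma$. Let $V_N$ be a space of restrictions to $\Omega$ of $C^1$ functions that have degree at most $p$ in each variable on each cell. We assume that $V_N$ contains the restrictions of the $C^{p-1}$ splines. This includes the Hermite cubics of [7].

Stein's extension theorem and spline quasi-interpolation give the following. For $v\in H^m(\Omega)$, $3\le m\le p+1$, there is $v_N\in V_N$ with
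$$\|v-v_N\|_{H^j}\lesssim h^{m-j}\|v\|_{H^m},\qquad j=0,1,2.\tag{2.6}$$

We denote the two Galerkin solutions by $u_N^{MS}$ and $u_N^{LS}$, and assume exact integration. The errors turn out to be governed by the length
$$\delta:=\max\big\{h,\ (\varepsilon h^{2p-2})^{1/(2p-1)}\big\}.\tag{2.7}$$

## 3. Accuracy of the MS formulation on Lipschitz domains

### 3.1 Dilations and harmonic functions

For $\frac12\le t\le1$ let $v^t(x):=v(tx)$. Star-shapedness gives
$$\operatorname{dist}(t\Omega,\Gamma)\ge\rho(1-t),\qquad \|v-v^t\|\lesssim(1-t)\|\nabla v\|.\tag{3.1}$$
A harmonic function $y$ equals, on $t\Omega$, its convolution with a radial mollifier of radius $\rho(1-t)$. Hence
$$\|y^t\|_{H^m}\lesssim(1-t)^{j-m}\|y\|_{H^j},\qquad 0\le j\le m.\tag{3.2}$$

Let $\mathcal N\phi$ be the Newtonian potential of the Stein extension of $\phi$, cut off outside a fixed ball. Then $\Delta\mathcal N\phi=\phi$ in $\Omega$, and $\mathcal N:H^j(\Omega)\to H^{j+2}(\Omega)$ is bounded for $j=0,1,2$.

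**Lemma 3.1 (Regularity from the radial derivative).** If $v\in H^1(\Omega)$, $\Delta v\in L^2(\Omega)$ and $x\cdot\nabla v\in H^1(\Omega)$, then $v\in H^2(\Omega)$ and
$$\|v\|_{H^2}\lesssim\|x\cdot\nabla v\|_{H^1}+\|\Delta v\|+\|v\|_{H^1}.$$

*Proof.* The functions $y:=v-\mathcal N\Delta v$ and $Y:=x\cdot\nabla y$ are harmonic, and their $H^1$ norms are bounded by the right-hand side. Interior estimates and Fubini's theorem give $\|\operatorname{dist}(\cdot,\Gamma)\nabla^2Y\|\lesssim\|\nabla Y\|$. They also bound $\nabla^2y$ and $\nabla^2Y$ pointwise on $\frac12\Omega$.

Let $|\alpha|=2$, so that $(x\cdot\nabla+2)\partial^\alpha y=\partial^\alpha Y$. For $\xi\in\Gamma$, the function $F(t):=t^2(\partial^\alpha y)(t\xi)$ satisfies $F(0)=0$ and $F'(t)=t(\partial^\alpha Y)(t\xi)$. By Hardy's inequality,
$$\int_0^1|F|^2\,\mathrm dt\le4\int_0^1(1-t)^2\,|(\partial^\alpha Y)(t\xi)|^2\,\mathrm dt .$$
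Integrate over $\xi$, using $\mathrm dx=t^{d-1}(\xi\cdot n)\,\mathrm dt\,\mathrm ds(\xi)$ and (3.1) for $t\ge\frac12$, and the pointwise bound for $t\le\frac12$. This bounds $\partial^\alpha y$ in $L^2(\Omega\setminus\frac12\Omega)$ by $C\|\nabla Y\|$. ∎

### 3.2 Regularity of the adjoint problem

For $v\in H^2(\Omega)$ with $\Delta v\in H^1(\Omega)$, define
$$K(v):=k\|v\|_{H^1}+\|v\|_{H^2}+k^{-1}\|\Delta v\|_{H^1}.$$

**Proposition 3.2 ($H^2$-regularity of the adjoint MS problem).** Let $\ell$ be a linear functional with $|\ell(v)|\le\|v\|_{H^1_k}$ for all $v\in H^1(\Omega)$. Let $z\in V$ satisfy $b(v,z)=\ell(v)$ for all $v\in V$. Then $z\in H^2(\Omega)$, $\Delta z\in H^1(\Omega)$, and $K(z)\lesssim k$.

*Proof.* By the Lax–Milgram theorem $z$ exists, and $\|z\|_A\lesssim1$. Put $w:=\varepsilon\mathcal Lz$, so that $\|w\|\lesssim\varepsilon^{1/2}$.

*Step 1: $w\in H_0^1(\Omega)$.* For $\psi\in V\cap H^1_0(\Omega)$, every boundary term of $b(\psi,z)$ in (2.2) vanishes. Therefore
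$$-(\Delta\psi,w)=\Lambda(\psi):=k^2(\psi,w)+\varepsilon^{-1}(\mathcal M\psi,w)+(\psi,z)_{H^1_k}-\ell(\psi).$$
The functional $\Lambda$ is bounded on $H^1_0(\Omega)$, so it equals $(\nabla\cdot,\nabla w')$ for some $w'\in H^1_0(\Omega)$. Then $(\Delta\psi,w-w')=0$ for all $\psi\in V\cap H_0^1(\Omega)$, and $w=w'$ by Lemma 2.2(ii). Thus
$$(\nabla\psi,\nabla w)=\Lambda(\psi)\qquad\text{for all }\psi\in H^1_0(\Omega).\tag{3.3}$$

Take $\psi=w$. Integration by parts gives $\operatorname{Re}(\mathcal Mw,w)=-\frac12\|w\|^2\le0$, so
$$\|w\|_{H^1_k}^2\le2k^2\|w\|^2+C\|w\|_{H^1_k}.$$
Since $k^2\varepsilon\ge1/3$, it follows that $\|w\|_{H^1_k}\lesssim k\varepsilon^{1/2}$. From $\Delta z=\varepsilon^{-1}w-k^2z$ we obtain $\|\Delta z\|_{H^1_k}\lesssim k^2$, and in particular $\|\Delta z\|\lesssim k$.

*Step 2: $\mathcal Mz\in H^1(\Omega)$.* Let $\zeta\in H^1(\Omega)$ satisfy $a_{ST}(\cdot,\zeta)=\ell$. Comparing (2.1) with (2.3) gives
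$$-(\mathcal Lv,\mathcal Mz-w-\zeta)+(\mathcal Bv,\mathcal Mz-\zeta)_\Gamma=0\qquad\text{for all }v\in V.$$
By Lemma 2.2(i),
$$\mathcal Mz=\zeta+w\quad\text{in }\Omega.\tag{3.4}$$
Hence $\|\zeta\|\lesssim1$. Since $\|\zeta\|_{H^1_k}^2=\operatorname{Re}\ell(\zeta)+2k^2\|\zeta\|^2$, we have $\|\zeta\|_{H^1_k}\lesssim k$. Therefore $x\cdot\nabla z=\zeta+w-\mu z$ has $H^1$ norm $\lesssim k$, and Lemma 3.1 gives $\|z\|_{H^2}\lesssim k$. ∎

**Remark 3.3 (Where the extra derivative comes from).** By (3.4), the singularities of the standard adjoint solution $\zeta$ appear in a derivative of $z$, not in $z$ itself. The adjoint LS solution instead solves another IIP, and so is as singular as $u$.

### 3.3 Approximation in $V$

**Lemma 3.4 (Approximation by dilated functions).** Suppose that $k^2\delta\le1$, $v\in H^2(\Omega)$ and $\Delta v\in H^1(\Omega)$. Then there is $v_N\in V_N$ with
$$\|v-v_N\|_{H^1_k}\lesssim\delta K(v),\qquad\|v-v_N\|_A\lesssim\delta^{1/2}K(v).$$

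*Proof.* Normalise $K(v)=1$ and let $t=1-\delta/2$. Applying (3.1) to $v$, $\nabla v$ and $\Delta v$ shows that $\eta_1:=v-v^t$ satisfies
$$\|\eta_1\|_{H^1_k}\lesssim\delta,\qquad\|\eta_1\|_{H^2}\lesssim1,\qquad\|\Delta\eta_1\|\lesssim k\delta.$$

Write $v=v_0+y$ with $v_0=\mathcal N\Delta v$. Then $\|v_0^t\|_{H^3}\lesssim k$. Also $y$ is harmonic with $\|y\|_{H^2}\lesssim1$, so $\|y^t\|_{H^{p+1}}\lesssim\delta^{1-p}$ by (3.2). Apply (2.6) to $v_0^t$ with $m=3$ and to $y^t$ with $m=p+1$. This gives $v_N$ such that $\eta_2:=v^t-v_N$ satisfies
$$\|\eta_2\|_{H^j}\lesssim h^{2-j}\big(kh+(h/\delta)^{p-1}\big),\qquad j=0,1,2.$$

We have $h\le\delta$, $k\delta\le\delta^{1/2}$ and $\varepsilon\le1$. Moreover $\varepsilon^{1/2}(h/\delta)^{p-1}\le\delta^{1/2}$ by (2.7). Hence $\eta:=\eta_1+\eta_2$ satisfies
$$\|\eta\|_{H^1_k}\lesssim\delta,\qquad\|\eta\|_{H^2}\lesssim1,\qquad\varepsilon^{1/2}\|\mathcal L\eta\|\lesssim\delta^{1/2}.$$
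Finally, the trace inequality $\|\phi\|_\Gamma^2\lesssim\|\phi\|\,\|\phi\|_{H^1}$ gives $\|\nabla\eta\|_\Gamma^2\lesssim\delta$ and $k^2\|\eta\|_\Gamma^2\lesssim k\delta^2\le\delta$. ∎

### 3.4 The error bound

**Theorem 3.5 ($k$-explicit error bound without regularity assumptions).** Let $\Omega$ be Lipschitz and star-shaped with respect to a ball, and let $\beta$, $A$ and $V_N$ be as in §2. For all $k\ge1$, $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$,
$$\|u-u_N^{MS}\|_{H^1_k}\lesssim k\delta^{1/2}\|u-u_N^{MS}\|_A\lesssim k\delta^{1/2}\big(\|f\|+\|g\|_\Gamma\big).\tag{3.5}$$
In particular, if $A=1/3$, then
$$\|u-u_N^{MS}\|_{H^1_k}\lesssim(hk^2)^{(p-1)/(2p-1)}\big(\|f\|+\|g\|_\Gamma\big).\tag{3.6}$$

*Proof.* Let $e=u-u_N^{MS}$. By (2.4) and (2.5), both $\|u\|_A$ and $\|u_N^{MS}\|_A$ are $\lesssim\|f\|+\|g\|_\Gamma$. This proves the second inequality in (3.5), and also (3.6) when $hk^2>1$. The first inequality is trivial if $k^2\delta>1$ or $e=0$.

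Otherwise, apply Proposition 3.2 with $\ell=(\cdot,e)_{H^1_k}/\|e\|_{H^1_k}$, and approximate $z$ by the $z_N$ of Lemma 3.4. Galerkin orthogonality and (2.5) give
$$\|e\|_{H^1_k}=b(e,z-z_N)\lesssim\|e\|_A\,\big(\varepsilon^{-1/2}\delta+\delta^{1/2}\big)k.$$
Since $\varepsilon^{-1/2}\delta^{1/2}\le\sqrt3\,k\delta^{1/2}\le\sqrt3$, this proves (3.5). If $A=1/3$ and $hk^2\le1$, then $k^2\delta\le(hk^2)^{(2p-2)/(2p-1)}$, which gives (3.6). ∎

## 4. Sharp rates on polygons

From now on $d=2$, the parameters $k$ and $A$ are fixed, and $h$ is sufficiently small. Constants may depend on $k$ and $A$. We take
$$\delta=h^{(2p-2)/(2p-1)},\qquad\text{so that}\quad h^{p-1}=\delta^{p-1/2}.$$
This equals (2.7) for $A=k^2$, and is equivalent to it for the other values of $A$.

### 4.1 Corner singularities and statement of the result

Let $\Omega$ be a polygon with re-entrant vertices $P_1,\dots,P_J$, $J\ge1$, and angles $\pi/\lambda_j$ there. Put $\lambda:=\min_j\lambda_j\in(\frac12,1)$. Let
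$$s_j:=r_j^{\lambda_j}\cos(\lambda_j\theta_j),$$
in polar coordinates at $P_j$ with $\theta_j$ measured from an adjacent side. The ray $\{tP_j:t>1\}$ misses $\overline\Omega$. With the branch cut on this ray, $s_j$ is harmonic near $\overline\Omega\setminus\{P_j\}$.

Write $\|g\|_{1/2}$ for the sum of the $H^{1/2}$ norms of $g$ over the sides. The regularity theory for the Neumann problem [10, Chapters 4–5], applied to $\partial_nu=g+\mathrm iku$, gives the unique decomposition
$$u=\sum_jc_js_j+u_R,\qquad\sum_j|c_j|+\|u_R\|_{H^2}\lesssim\|f\|+\|g\|_{1/2}.\tag{4.1}$$
Functions $w\in H^1_0(\Omega)$ with $\Delta w\in L^2(\Omega)$ have the same decomposition, with sines in place of cosines and with bound $\|\Delta w\|$.

**Theorem 4.1 (Convergence rates at re-entrant corners).** Let the polygon $\Omega$ be star-shaped with respect to a ball. Suppose that $f\in H^1(\Omega)$, $\|g\|_{1/2}<\infty$, and $c_j\ne0$ for some $j$ with $\lambda_j=\lambda$. Let $U\subset\Omega$ be nonempty and open. Then, for small $h$ and with constants that may also depend on $u$ and $U$:

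(i) $\displaystyle\min_{v_N\in V_N}\|u-v_N\|_V\sim\|u-u_N^{MS}\|_V\sim\|u-u_N^{LS}\|_V\sim\delta^{\lambda-1/2}$;

(ii) $\|u-u_N^{MS}\|_{H^1}\sim\delta^{\lambda}$ and $\|u-u_N^{MS}\|\lesssim\delta^{2\lambda}$;

(iii) $\|u-u_N^{LS}\|_{H^1}\sim\|u-u_N^{LS}\|_{L^2(U)}\sim\delta^{2\lambda-1}$.

The proof uses four lemmas.

### 4.2 Upper bounds

**Lemma 4.2 (Best approximation in $V$).** The solution of the IIP satisfies
$$\min_{v_N\in V_N}\|u-v_N\|_V\lesssim\delta^{\lambda-1/2}\big(\|f\|_{H^1}+\|g\|_{1/2}\big).$$
If all $c_j$ vanish, $\delta^{\lambda-1/2}$ can be replaced by $\delta^{1/2}$.

*Proof.* Since $\Delta u_R=-f-k^2u\in H^1(\Omega)$, Lemma 3.4 approximates $u_R$ to order $\delta^{1/2}$.

Let $s=s_j$, $r=r_j$ and $t=1-\tau$, with $0<\tau\le\frac12$. For $x\in\overline\Omega$, (3.1) and the triangle inequality give $|tx-P_j|\gtrsim r+\tau$. Hence $|\nabla^2s^t|\lesssim(r+\tau)^{\lambda-2}$. Integrating in the dilation parameter,
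$$|s-s^t|+|\nabla(s-s^t)|\lesssim\int_0^\tau(r+\sigma)^{\lambda-2}\,\mathrm d\sigma\lesssim\min\{r^{\lambda-1},\tau r^{\lambda-2}\}.$$
As $s-s^t$ is harmonic, integration over $\Omega$ and $\Gamma$ gives
$$\|s-s^t\|_{H^1}\lesssim\tau^{\lambda},\qquad\|s-s^t\|_V\lesssim\tau^{\lambda-1/2},\qquad\|s^t\|_{H^2}\lesssim\tau^{\lambda-1}.\tag{4.2}$$
Take $\tau=\delta$ and apply Lemma 3.4 to $s^t$. ∎

The bounds (4.2) also hold for $r_j^{\lambda_j}\sin(\lambda_j\theta_j)$.

**Lemma 4.3 (Adjoint approximation for $L^2$ data).** If $\|\phi\|=1$ and $b(v,z)=(v,\phi)$ for all $v\in V$, then $\min_{z_N\in V_N}\|z-z_N\|_V\lesssim\delta^{\lambda+1/2}$.

*Proof.* Let $X$ be the space of functions that, for every $\tau\in(0,\frac12]$, split as $a_1+a_2$ with
$$\|a_1\|_{H^1}+\tau\|a_2\|_{H^2}\le C\tau^\lambda,$$
normed by the least such $C$. It contains $H^2(\Omega)$ and, by (4.2), the singular functions.

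Take $\zeta$ and $w$ from the proof of Proposition 3.2. The function $\bar\zeta$ solves the IIP with data $(\bar\phi,0)$. Also $\|\Delta w\|\lesssim1$ by (3.3), because $w\in H^1(\Omega)$ and $z\in H^2(\Omega)$. So $\zeta$ and $w$ are bounded in $X$, and hence so are
$$x\cdot\nabla z=\zeta+w-\mu z\qquad\text{and}\qquad\Delta z=\varepsilon^{-1}w-k^2z.$$

Write $z=z_0+y$ with $z_0=\mathcal N\Delta z\in H^3(\Omega)$. If $p=2$, then (2.6) approximates $z_0$ in $H^2(\Omega)$ to order $h=\delta^{3/2}$. If $p\ge3$, split $\Delta z$ with $\tau=h$ and apply (2.6) to $\mathcal Na_1$ and $\mathcal Na_2$ with $m=3$ and $m=4$; this gives order $h^{1+\lambda}$. Both orders are at most $\delta^{\lambda+1/2}$.

The harmonic function $Y:=x\cdot\nabla y$ is bounded in $X$. Split it with $\tau=1-t$ and mollify as for (3.2), to obtain
$$\|Y^t\|_{H^m}\lesssim(1-t)^{1+\lambda-m},\qquad m\ge2.$$
Since $\partial_ty^t=Y^t/t$, integration from $t=\frac12$ gives $\|y^t\|_{H^m}\lesssim(1-t)^{2+\lambda-m}$ for $m\ge3$.

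Now fix $t=1-\delta$ and put $\tilde y:=y^t+\delta Y^t/t$. Then $\|\tilde y\|_{H^{p+1}}\lesssim\delta^{1+\lambda-p}$, so (2.6) approximates $\tilde y$ in $H^2(\Omega)$ to order $h^{p-1}\delta^{1+\lambda-p}=\delta^{\lambda+1/2}$. By Taylor's formula,
$$y-\tilde y=\int_t^1(1-\sigma)\,\sigma^{-2}\big(x\cdot\nabla Y^\sigma-Y^\sigma\big)\,\mathrm d\sigma .$$
The last bracket is harmonic. By the trace inequality, its $V$ norm is $\lesssim\|Y^\sigma\|_{H^2}^{1/2}\|Y^\sigma\|_{H^3}^{1/2}\lesssim(1-\sigma)^{\lambda-3/2}$. Therefore $\|y-\tilde y\|_V\lesssim\delta^{\lambda+1/2}$. ∎

### 4.3 Lower bounds

The next lemma says that a spline with small Laplacian cannot follow a corner singularity down to the scale $h$.

**Lemma 4.4 (Inverse estimate at a corner).** Let $s=s_j$ with $\lambda_j=\lambda$. There are $C_0,r_0>0$ such that, for $C_0h\le r\le r_0$, some disc $D\subset\Omega\cap B_{2r}(P_j)$ satisfies
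$$r^\lambda\lesssim\|\nabla(s-v)\|_{L^2(D)}+r^ph^{1-p}\|\Delta v\|_{L^2(D)}\qquad\text{for all }v\in V_N.$$

*Proof.* In complex notation, $\partial_1^{p+1}s$ is the real part of a nonzero multiple of $(x-P_j)^{\lambda-p-1}$. By homogeneity, there is a disc $D\subset\Omega\cap B_{2r}(P_j)$ of radius $\sim r$ on which $|\partial_1^{p+1}s|\gtrsim r^{\lambda-p-1}$.

Let $v_0\in H^1_0(D)$ solve $\Delta v_0=\Delta v$. Then $y:=v-v_0$ is harmonic in $D$, and
$$\|\nabla^2v_0\|_{L^2(D)}+r^{-1}\|\nabla v_0\|_{L^2(D)}\lesssim\|\Delta v\|_{L^2(D)}.$$

Let $Q$ be a grid cell, with centre $x_Q$, inside the concentric disc of half the radius. Let $\varphi$ be a radial mollifier of radius $h/4$ centred at $x_Q$. Since $\partial_1^{p+1}v=0$ in $Q$, the mean value property gives
$$|\partial_1^{p+1}y(x_Q)|=\Big|\int\partial_1^{p-1}\varphi\;\partial_1^2v_0\Big|\lesssim h^{-p}\|\nabla^2v_0\|_{L^2(Q)}.$$
If $C_0$ is large, there are $\gtrsim(r/h)^2$ such cells. For one of them, therefore,
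$$|\partial_1^{p+1}y(x_Q)|\lesssim h^{1-p}r^{-1}\|\Delta v\|_{L^2(D)}.$$
The interior estimate for the harmonic function $s-y$ gives
$$|\partial_1^{p+1}(s-y)(x_Q)|\lesssim r^{-p-1}\big(\|\nabla(s-v)\|_{L^2(D)}+r\|\Delta v\|_{L^2(D)}\big).$$
Add the last two bounds, multiply by $r^{p+1}$, and use $r\le r^ph^{1-p}$. ∎

**Lemma 4.5 (Prescribing the singular coefficients).** For any nonempty open $U\subset\Omega$, every vector $(c_1,\dots,c_J)$ arises in (4.1) from data $f\in C_c^\infty(U)$, $g=0$.

*Proof.* Choose $a\in\mathbb R^2$ with $a\cdot n=1$ on both sides meeting at $P_j$, and let $\chi$ be a cut-off function with small support that equals one near $0$. The function $\chi(r_j)\mathrm e^{\mathrm ika\cdot(x-P_j)}s_j$ has Laplacian in $L^2(\Omega)$, is annihilated by $\mathcal B$, and differs from $s_j$ by an element of $H^2(\Omega)$.

So, for $g=0$, the bounded functionals $f\mapsto c_j=\int_\Omega f\varphi_j$ on $L^2(\Omega)$ are linearly independent. They vanish on $\mathcal LC_c^\infty(\Omega)$, so $\mathcal L\varphi_j=0$ and each $\varphi_j$ is analytic. The $\varphi_j$ are therefore also linearly independent on $U$. ∎

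### 4.4 Proof of Theorem 4.1

Let $v\in V_N$ and $e=u-v$, and choose $j$ with $\lambda_j=\lambda$ and $c_j\neq0$. Fix $\kappa\in(0,1]$. Since $h/\delta\to0$, Lemma 4.4 applies to $v/c_j$ with $r=\kappa\delta$ once $h$ is small, and then $r^ph^{1-p}=\kappa^p\delta^{1/2}$.

Near $P_j$ we have $u-c_js_j\in H^2$, and $\Delta u\in H^1(\Omega)$. The Sobolev embedding $H^1\subset L^q$, $q<\infty$, and Hölder's inequality give
$$\|\nabla(u-c_js_j)\|_{L^2(D)}=o(r^\lambda),\qquad\|\Delta u\|_{L^2(D)}\lesssim r^{1/2}.$$
These terms can be absorbed for small $h$, leaving
$$(\kappa\delta)^\lambda\lesssim\|\nabla e\|_{L^2(D)}+\kappa^p\delta^{1/2}\|e\|_V,\tag{4.3}$$
with a constant independent of $\kappa$ and $v$.

*Part (i).* The upper bounds follow from Lemma 4.2 and Céa's lemma. For the lower bound take $\kappa=1$. By Lemma 2.2(iii) and $H^{1/2}(\Omega)\subset L^4(\Omega)$,
$$\|\nabla e\|_{L^2(D)}\lesssim\delta^{1/2}\|\nabla e\|_{L^4(\Omega)}\lesssim\delta^{1/2}\|e\|_V.$$
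Then (4.3) gives $\|e\|_V\gtrsim\delta^{\lambda-1/2}$.

*Part (ii).* Let $e=u-u_N^{MS}$. Theorem 3.5 and Part (i) give $\|e\|_{H^1}\lesssim\delta^\lambda$. By Part (i), the last term in (4.3) is $\lesssim\kappa^p\delta^\lambda$. Since $p>\lambda$, it is absorbed if $\kappa$ is a small fixed number, and so $\|\nabla e\|\gtrsim\delta^\lambda$. Lemma 4.3 with $\phi=e/\|e\|$ gives
$$\|e\|=b(e,z-z_N)\lesssim\delta^{\lambda-1/2}\delta^{\lambda+1/2}=\delta^{2\lambda}.$$

*Part (iii).* For $v\in V$, let $e_v$ be $v$ minus its $a_{LS}$-orthogonal projection onto $V_N$. Given a functional $\ell$ of norm one on $H^1(\Omega)$, let $a_{ST}(\cdot,\zeta)=\ell$, and let $z$ solve the IIP with data $(\zeta,\zeta|_\Gamma)$. By (2.1) and Lemma 4.2,
$$|\ell(e_u)|=|a_{LS}(e_u,z)|=|a_{LS}(e_u,e_z)|\lesssim\delta^{2\lambda-1}.$$
This is the upper bound.

For the lower bound, Lemma 4.5 gives a solution $u_*$ with data $f_*\in C_c^\infty(U)$, $g=0$, and the same singular coefficients as $u$. Then $\|e_{u-u_*}\|_{LS}\lesssim\delta^{1/2}$ by Lemma 4.2. Using Part (i),
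$$|a_{LS}(e_u,u_*)|=\big|\,\|e_u\|_{LS}^2-a_{LS}(e_u,e_{u-u_*})\big|\ge c\,\delta^{2\lambda-1}-C\delta^{\lambda}\gtrsim\delta^{2\lambda-1}.$$
On the other hand, $a_{LS}(e_u,u_*)=-(\mathcal Le_u,f_*)=-(e_u,\mathcal Lf_*)$, whose modulus is $\lesssim\|e_u\|_{L^2(U)}$. ∎

**Remark 4.6 (Sharpness of Theorem 3.5 in $h$).** A square with a thin symmetric triangular notch pointing at its centre, and stopping short of it, is star-shaped with respect to a ball. Its exponent $\lambda$ can be arbitrarily close to $\frac12$. By Theorem 4.1(ii) and Lemma 4.5, no larger power of $h$ than that in (3.6) is valid on all the domains considered.

## 5. Arbitrarily slow convergence of the LS formulation

**Theorem 5.1 (No rate for least squares).** Let $\omega(h)>0$ tend to zero as $h\to0$. There is a planar Lipschitz domain, star-shaped with respect to a ball, with the following property. Let $k\ge1$, $p\ge2$ and $g=0$, and let $f\in C_c^\infty(\Omega)$ satisfy $\int_\Omega f\mathrm e^{\mathrm ikx_1}\ne0$. Then, for all small $h$,
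$$\|u-u_N^{LS}\|\gtrsim\min_{v_N\in V_N}\|u-v_N\|_V^2\gtrsim\omega(h),$$
with constants independent of $h$.

*Proof.* *Step 1: the domain.* Let $j(h)$ be the integer with $h^5/2<2^{-j(h)}\le h^5$. Choose positive integers $j_m$, $m\ge1$, such that $j_{m+1}\ge j_m+m+3$, and such that $\omega(h)\le2^{-m-1}$ whenever $j(h)>j_m$.

We define $\sigma:(-1,1)\to\{1,2,3\}$, starting from $\sigma=1$. At stage $m$, in every dyadic interval of length $2^{-j_m}$, reset $\sigma$ to $1,2,3$ on the first three dyadic subintervals of relative length $2^{-m-3}$. Almost every point is reset only finitely often, so the limit exists.

The later stages alter at most a fraction $3\sum_{m'>m}2^{-m'-3}<\frac12$ of each subinterval reset at stage $m$. Thus each value occupies a fraction at least $2^{-m-4}$ of every dyadic interval of length at least $2^{-j_m}$. Take the least $m$ with $j_m\ge j(h)$. For small $h$ we conclude that
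$$|\{\sigma=i\}\cap I|\ge\tfrac1{16}\,\omega(h)\,|I|,\qquad i=1,2,3,\tag{5.1}$$
for every dyadic interval $I$ of length $2^{-j(h)}$.

Put $\Phi(x_1):=7+\int_0^{x_1}\sigma$ and
$$\Omega:=\{x:\ |x_1|<1,\ -1<x_2<\Phi(x_1)\}.$$
Let $\Sigma$ be the graph of $\Phi$. Since $\Phi-x_1\Phi'\ge1$, the domain is star-shaped with respect to a ball centred at the origin.

*Step 2: $u$ does not vanish identically on $\Sigma$.* If it did, then also $\partial_nu=0$ there, and the extension of $u$ by zero would solve the homogeneous Helmholtz equation across $\Sigma$. By analyticity, $u$ would vanish on the connected set $\Omega\setminus t\overline\Omega$ for some $t<1$. Integration by parts would then give $\int_\Omega f\mathrm e^{\mathrm ikx_1}=0$, a contradiction.

*Step 3: splines cannot satisfy the boundary condition on $\Sigma$.* Let $I$ be a dyadic interval of length $2^{-j(h)}$. Let $\Sigma_I$ be the arc above it, and $P_I$ the point above its midpoint. Call $I$ *good* if $P_I$ is at distance more than $h^2$ from the grid lines and from the lines $x_1=\pm1$. Since $1\le\Phi'\le3$, the other intervals have total length $O(h)$.

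If $I$ is good, the disc $B_{h^2}(P_I)$ lies in one cell and contains a disc of radius $\sim h^2$ inside $\Omega$. By equivalence of norms on polynomials, every $v\in V_N$ satisfies $|\nabla v|+|\nabla^2v|\lesssim h^{-4}\|v\|_{H^1}$ there. So $v$ and $\nabla v$ vary by $O(h\|v\|_{H^1})$ on $\Sigma_I$.

The normal on $\Sigma$ takes three distinct values $n_1,n_2,n_3$. Three points on a circle are not collinear, so the linear forms $(\xi_0,\xi)\mapsto n_i\cdot\xi-\mathrm ik\xi_0$ are independent. Hence
$$|v(P_I)|^2\lesssim\sum_{i=1}^3|n_i\cdot\nabla v(P_I)-\mathrm ikv(P_I)|^2\lesssim\frac1{\omega(h)|I|}\int_{\Sigma_I}|\mathcal Bv|^2\,\mathrm ds+h^2\|v\|_{H^1}^2,$$
where we averaged the $i$th term over $\{\sigma=i\}\cap I$ and used (5.1). Let $\Sigma_h$ be the union of the good arcs. Summation gives
$$\|v\|_{L^2(\Sigma_h)}^2\lesssim\omega(h)^{-1}\|\mathcal Bv\|_\Gamma^2+h^2\|v\|_{H^1}^2.\tag{5.2}$$

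*Step 4: conclusion.* Take $v=u_N^{LS}$ and $e=u-v$. Then $\mathcal Bv=-\mathcal Be$, and $\|v\|_{H^1}\lesssim\|u\|_{LS}$. If $\|e\|_{LS}$ is below a small fixed constant and $h$ is small, then $\|v\|_{L^2(\Sigma_h)}\ge\frac12\|u\|_{L^2(\Sigma)}>0$, and (5.2) gives $\|e\|_{LS}^2\gtrsim\omega(h)$. Otherwise this bound is immediate for small $h$. Finally,
$$\|e\|_{LS}^2=a_{LS}(e,u)=-(e,\mathcal Lf)\lesssim\|e\|.\qquad∎$$

On this domain the MS solution still converges like $h^{(p-1)/(2p-1)}$ in $H^1(\Omega)$. Since the best approximation in $V$ has no rate, Theorem 3.5 cannot be obtained from Céa's lemma.

## 6. Conclusions

### 6.1 Summary of the behaviour of the two formulations

The table gives the rates of Theorem 4.1 and, in brackets, their values for cubics on an L-shaped domain. The first row contains the classical rates, for comparison.

| Formulation | Error in $V$ | Error in $H^1(\Omega)$ | Error in $L^2(\Omega)$ |
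|---|---|---|---|
| Standard | not applicable | $O(h^{\lambda})$ $[h^{2/3}]$ | $O(h^{2\lambda})$ $[h^{4/3}]$ |
| MS | $\sim\delta^{\lambda-1/2}$ $[h^{2/15}]$ | $\sim\delta^{\lambda}$ $[h^{8/15}]$ | $O(\delta^{2\lambda})$ $[h^{16/15}]$ |
| LS | $\sim\delta^{\lambda-1/2}$ $[h^{2/15}]$ | $\sim\delta^{2\lambda-1}$ $[h^{4/15}]$ | $\sim\delta^{2\lambda-1}$ $[h^{4/15}]$ |

The MS formulation attains the classical rates with $h$ replaced by $\delta$, and the exponent in $\delta=h^{(2p-2)/(2p-1)}$ tends to one as $p$ grows. The LS exponent tends to zero as the angle tends to $2\pi$, for every $p$, and its error is of the same order on every open subset.

### 6.2 Discussion in the context of other work

The closest results are those of [7, §3]. For cubics, $d\le2$ and oscillatory solutions in $H^4(\Omega)$, they show that the MS formulation with $A=1/3$ is accurate when $hk^{7/4}$ is small. Theorem 3.5 needs $hk^2$ small and measures the error against the data, but it assumes no regularity. Ganesh and Morgenstern [8, 9] discretised the MS formulation with splines, and [9] includes experiments with nonsmooth solutions. To our knowledge, no convergence rate has been proved for this formulation at a re-entrant corner or on a general star-shaped Lipschitz domain.

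For the standard formulation, corner singularities at high frequency are analysed in [3]. Least squares with $h$-dependent weights goes back to Bramble and Schatz [1], and boundary weights for first-order systems are studied in [17]. These are different methods from Definition 2.5. A related boundary-penalty method for Maxwell's equations at re-entrant corners was investigated numerically in [6].

Several of the tools are borrowed.

- The duality argument is that of Aubin and Nitsche.
- The adjoint MS problem is an oblique derivative problem. Treating such problems on Lipschitz domains through the Dirichlet problem for a transversal derivative is classical [2, 12], as are the weighted estimates for harmonic functions in Lemma 3.1 [11].
- Dilation of star-shaped domains is a standard device in harmonic approximation; see, e.g., [14].
- The lower bound in Theorem 4.1(iii) uses the mechanism of Wahlbin's work on corner pollution [16].
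- Boundaries whose normal is too irregular for smooth functions to satisfy the boundary condition were constructed by Filonov and by Costabel; see [4]. Section 5 is a quantitative version of this idea for the impedance condition.

### 6.3 Concluding remarks

We do not claim that the power of $k$ in Theorem 3.5 is sharp, and we prove no matching lower bound for the $L^2$ error of the MS formulation. The lower bounds concern fixed $k$, uniform grids and mesh-independent weights. They do not apply to graded meshes or to first-order least-squares systems.

Within this setting, continuity and coercivity constants do not determine accuracy. The LS formulation and the MS formulation with $A=k^2$ share these constants up to fixed factors, and both are quasi-optimal in $V$. What separates them on nonsmooth domains is the derivative that the Morawetz multiplier gains in the adjoint problem.
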